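\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\p}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Poin}{\mathrm{Poin}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\M}{\mathcal M}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf Free Poincar\'e Inequalities and the Spectrum of One-Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Laplacian of a conjugation invariant random matrix ensemble on all functions of the matrix, invariant or not. For real, complex or quaternionic self-adjoint matrices of any size, and any continuous invariant potential, we prove that the non-invariant spectrum starts in the adjoint sector. In particular, the lowest non-singlet state of confining one-matrix quantum mechanics is an adjoint. For complex Hermitian ensembles localized at a regular measure, we then determine the large $n$ non-invariant spectrum below any fixed energy. It consists of the invariant levels shifted by sums of eigenvalues of the operator of the second free Poincar\'e inequality. This applies to matrix quantum mechanics with a smooth potential and a nondegenerate Fermi level, several wells and the critical case included, and proves there the Marchesini-Onofri description of the spectrum. It also applies to matrix models with smooth uniformly convex potentials. Their rescaled Poincar\'e constant is shown to converge to the smaller of the two free Poincar\'e constants of Ledoux and Popescu.
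\end{abstract}

\section{Introduction}

A probability measure $\p$ on a Euclidean space satisfies a Poincar\'e inequality if, for some $C>0$ and all smooth $F$,
\[\tag{$P$}
C\,\var_{\p}(F)\le\int|\nabla F|^2\,d\p .
\]
The best constant $\lambda_1(\p)$ is the spectral gap of the Langevin generator $\mathcal L$ of $\p$. Free probability on the line has two analogs of $(P)$, which Ledoux and Popescu put side by side in \cite{LP}. Write $D\phi(y,z)=\frac{\phi(y)-\phi(z)}{y-z}$. For a measure $\mu$ with support $[a,b]$, the first one is
\[\tag{$P_1$}
C\,\mathcal N(\phi)\le\int\phi'^{\,2}d\mu,\qquad
\mathcal N(\phi)=\frac1{4\pi^2}\int_a^b\!\!\int_a^b (D\phi)^2\,\frac{-2ab+(a+b)(y+z)-2yz}{2\sqrt{(y-a)(b-y)(z-a)(b-z)}}\,dy\,dz .
\]
The second one, considered earlier by Biane \cite{Biane} for the semicircular law, makes sense for any $\mu$ and reads
\[\tag{$P_2$}
C\,\var_\mu(\phi)\le\iint (D\phi)^2\,d\mu\,d\mu .
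\]
We denote the best constants by $\Poin_1(\mu)$ and $\Poin(\mu)$.

Inequality $(P_1)$ was found in \cite{LP} by applying $(P)$ to $\Tr\phi(M)$ for a large random matrix $M$. Inequality $(P_2)$ was motivated there by the noncommutative derivative. Both have since been developed on their own (cf. e.g. \cite{LP2}, \cite{Diez}). This paper goes in the opposite direction and asks how much of the spectrum of the matrix model the free inequalities determine. Outside the Gaussian case, convexity gives lower bounds on $\lambda_1$ but does not identify it (cf. \cite{CL} for the eigenvalue process). The main obstacle is the eigenvectors. The operator $\mathcal L$ splits into infinitely many sectors, indexed by representations of the unitary group, and only the invariant sector is a particle system on the line.

The same obstacle is familiar in matrix quantum mechanics, that is, for
\begin{equation}\label{e:mqm}
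H_n=-\frac1n\Delta+n\Tr V(M)
\end{equation}
on $n\times n$ Hermitian matrices. The invariant states, or singlets, are free fermions \cite{BIPZ}. Marchesini and Onofri \cite{MO} argued that for large $n$ the adjoint levels are the singlet levels shifted by the eigenvalues of a singular integral operator. Up to normalization, this is the operator
\begin{equation}\label{e:M}
\M\phi(y)=2\,p.v.\!\int\frac{\phi(y)-\phi(z)}{(y-z)^2}\,\mu(dz)
\end{equation}
whose quadratic form is the right side of $(P_2)$. Higher representations are expected to behave as several independent adjoint excitations. This picture goes back to Gross and Klebanov \cite{GK} (see also \cite{BK}), and is developed in the recent works \cite{KLM} and \cite{KLMY}. The adjoint is also taken to have the lowest energy among all non-trivial representations, see for instance \cite[Section 4.4]{CGLYZ}. We know of no earlier proof of these statements for general potentials.

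Our first result is exact and involves no limit. For every $n\ge2$ and every invariant ensemble $\p=e^{-\Psi(M)}dM$ with $\Psi$ continuous, no non-trivial sector starts below the adjoint one (Theorem~\ref{t:adj}). Thus
\begin{equation}\label{e:i1}
\lambda_1(\p)=\min\{\lambda_{\inv},\lambda_{\ad}\},
\end{equation}
where $\lambda_{\inv}$ is the gap on invariant functions and $\lambda_\ad$ is the bottom of the adjoint sector. The potential need not be convex or a single trace, and the entries may be real, complex or quaternionic.

The second result concerns complex Hermitian ensembles whose low energy states have eigenvalue distribution close to a regular measure $\mu$ (Definitions~\ref{d:reg} and~\ref{d:loc}). Let $0=m_0<m_1\le m_2\le\cdots$ be the eigenvalues of $\M$, so that $m_1=\Poin(\mu)$. Below any fixed energy, the levels of $\frac1n\mathcal L$ in a sector with $k$ boxes and $k$ antiboxes are
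\begin{equation}\label{e:i2}
(\text{an invariant level})+m_{j_1}+\dots+m_{j_k}+o(1),\qquad j_1,\dots,j_k\ge1,
\end{equation}
with explicit multiplicities, and only boundedly many $k$ occur (Theorem~\ref{t:spec}). We verify the hypotheses for \eqref{e:mqm} when $V$ is smooth and confining and the Fermi level is nondegenerate (Theorem~\ref{t:mqm}). We also verify them for $\p_n\propto e^{-n\Tr V(M)}dM$ with $V$ smooth and uniformly convex. In that case, with $\mu_V$ the equilibrium measure,
\begin{equation}\label{e:i3}
\lim_{n\to\infty}\frac1n\,\lambda_1(\p_n)=\min\big\{\Poin_1(\mu_V),\ \Poin(\mu_V)\big\}
\end{equation}
(Theorem~\ref{t:convex}). So $(P_1)$ is the part of the classical inequality carried by the eigenvalues, $(P_2)$ is the part carried by the eigenvectors, and together they give its sharp constant.

Statement \eqref{e:i1} is in the spirit of Aldous' spectral gap conjecture, proved in \cite{CLR}, and of its unitary versions \cite{AP}, \cite{CQS}. There the rates are fixed. Here the rates are $(x_i-x_j)^{-2}$, where the $x_i$ are the eigenvalues, and they move. It would not be enough to compare the sectors for each fixed $x$, because the optimal adjoint vector depends on $x$ and following it costs energy. We use instead a cone, independent of $x$, which is preserved by the motion of the eigenvalues and by suitable resamplings of the eigenvectors. Finding a gap through monotone functions is an idea from Markov chains on a segment \cite{Wilson}, \cite{CLL}, and the passage from a cone to a spectral bound is the classical domination of semigroups \cite{Simon}. The step which carries these ideas over to eigenvectors is Proposition~\ref{p:cone}.

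The paper is organized as follows. Section 2 sets up the sectors and Section 3 proves \eqref{e:i1}. Section 4 collects the properties of $\M$ needed for \eqref{e:i2}, which is proved in Section 5. Sections 6 and 7 treat matrix quantum mechanics and convex potentials.

\section{Invariant Ensembles and Their Sectors}

Let $\mathbb F$ be $\R$, $\C$ or $\mathbb H$, of real dimension $\beta$, and let $G$ be $O(n)$, $U(n)$ or $Sp(n)$ accordingly, with $n\ge2$. Let $T\subset G$ be the subgroup of diagonal matrices. The space $\mathcal H_n$ of self-adjoint matrices carries the inner product $\mathrm{Re}\Tr(MM')$.

An \emph{invariant ensemble} is a probability measure $\p=e^{-\Psi(M)}dM$ on an open set $\Omega\subset\mathcal H_n$, where $\Omega$ and the continuous function $\Psi:\Omega\to\R$ are invariant under conjugation by $G$. We denote by $\mathcal L\ge0$ the operator of the form $\int|\nabla F|^2d\p$ on its maximal domain, namely all $F\in H^1_{loc}(\Omega)$ with $F,\nabla F\in L^2(\p)$.

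This includes Schr\"odinger operators $-\Delta+\mathcal V$ on $\mathcal H_n$, with $\mathcal V$ continuous, invariant and tending to $+\infty$. Indeed, the ground state $\psi_0$ is positive and invariant. If $E_0$ is its energy, multiplication by $\psi_0$ conjugates $-\Delta+\mathcal V-E_0$ to the operator $\mathcal L$ of $\p=\psi_0^2\,dM$.

A matrix with simple spectrum is written $M=U\diag(x)U^*$, with $x_1<\dots<x_n$ and $U\in G/T$. In these coordinates $\p$ is the product of a measure $\nu(dx)$ and the Haar measure. For $i\ne j$ and $q$ in the standard real basis of $\mathbb F$, regard $X^q_{ij}=(qe_{ij}-\bar qe_{ji})/\sqrt2$ as a left invariant vector field on $G$. Set
\[
\Delta_{ij}=\Delta_{ji}=-\sum_q(X_{ij}^q)^2,\qquad A(x)=\sum_{i<j}\frac{\Delta_{ij}}{(x_i-x_j)^2}.
\]
The matrices $[X^q_{ij},\diag(x)]$, $i<j$, are orthogonal and of norm $|x_i-x_j|$. Hence, viewing $F$ as a function $f(x)$ with values in $L^2(G/T)$,
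\begin{equation}\label{e:form}
\int|\nabla F|^2d\p=\int\Big(\|\nabla_xf\|^2+\langle A(x)f,f\rangle\Big)\,\nu(dx).
\end{equation}
The matrices with a multiple eigenvalue form an algebraic set of codimension $\beta+1\ge2$, which is removable for $H^1_{loc}$. So the maximal domains of the two sides of \eqref{e:form} agree. We call $L$ the operator of $\int|\nabla g|^2d\nu$ on scalar functions, again with the maximal domain. Its semigroup preserves positivity.

Under left translations, $L^2(G/T)$ is the sum of finite dimensional isotypic components $\mathcal S_\pi$, one for each irreducible representation $\pi$ having a non-zero $T$-fixed vector. The \emph{sector} $\pi$ is $L^2(\nu;\mathcal S_\pi)$. On it, $\mathcal L$ is the form sum $L+A$, and $\lambda_\pi$ denotes the bottom of its spectrum. The trivial sector consists of the invariant functions, and $\lambda_\inv$ is the spectral gap of $L$.

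The \emph{adjoint} sector corresponds to the action of $G$ on traceless self-adjoint matrices. (We keep this name for $\beta=1,4$.) The space $\mathcal S_\ad$ is spanned by the functions $\mathrm{Re}\Tr(B\,U\diag(\phi)U^*)$, with $B\in\mathcal H_n$ traceless and $\phi\in\R^n_0=\{\phi:\sum\phi_i=0\}$. Since $[X^q_{ij},[X^q_{ij},\diag(\phi)]]=-(\phi_i-\phi_j)(e_{ii}-e_{jj})$, the operator $A(x)$ acts on $\phi$ as the matrix $A_0(x)$ given by
\begin{equation}\label{e:A0}
\langle A_0(x)\phi,\phi\rangle=\beta\sum_{i<j}\Big(\frac{\phi_i-\phi_j}{x_i-x_j}\Big)^2 .
\end{equation}
Thus $\lambda_\ad$ is the bottom of the spectrum of $L+A_0$ on $L^2(\nu;\R^n_0)$.

For $I\subset\{1,\dots,n\}$ with $|I|\ge2$, let $G_I\subset G$ be the subgroup acting only on the coordinates in $I$, and put
\[
P_If(U)=\int_{G_I}f(Ug)\,dg,\qquad C_I=\sum_{i<j,\ i,j\in I}\Delta_{ij}.
\]
Both operators preserve each $\mathcal S_\pi$, and $P_I$ is an orthogonal projection. On $T$-invariant functions $C_I$ is the Casimir operator of $G_I$. In particular $C_{\{1,\dots,n\}}$ is a scalar $c(\pi)$ on $\mathcal S_\pi$.

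\begin{proposition}\label{p:cas}
On every $\mathcal S_\pi$ we have $C_I\ge\beta|I|(1-P_I)$. Moreover $c(\ad)=\beta n$, and $c(\pi)>\beta n$ for any other non-trivial sector.
\end{proposition}

\begin{proof}
After decomposing under $G_I$, it suffices to treat the whole group, of size $m=|I|$. Take a non-trivial irreducible representation with a $T$-fixed vector $v\ne0$ and highest weight $\ell$. We use the standard formulas for the Casimir eigenvalue $c$.

For $U(m)$ we have $\sum\ell_i=0$, so $\ell_1\ge1$ and $\ell_m\le-1$. Then
\begin{equation}\label{e:casU}
c=\sum_i\ell_i^2+\sum_{i<j}(\ell_i-\ell_j)\ge2+(m-1)(\ell_1-\ell_m)\ge2m,
\end{equation}
with equality only for $\ell=(1,0,\dots,0,-1)$.

For $Sp(m)$ we have $c=\sum\ell_i(\ell_i+2m+2-2i)$, and $\sum\ell_i$ is even because $-1\in T$. The minimum is $4m$, attained only at $(1,1,0,\dots,0)$.

For $O(m)$ we have $c=\frac12\sum_{i\le m/2}\ell_i(\ell_i+m-2i)$, with non-negative terms. The vector $v$ is not fixed by the rotations of some coordinate plane, but it is fixed by the half turn of that plane. So a non-zero even weight occurs, whence $|\ell_1|\ge2$ and $c\ge m$. Equality leaves only the traceless symmetric matrices and their twist by the determinant. The twist has no $T$-fixed vector if $m\ge3$, and is the same representation if $m=2$.
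\end{proof}

\section{The Lowest Non-Invariant Sector}

\begin{theorem}[Adjoint comparison]\label{t:adj}
Let $\p$ be an invariant ensemble, with $n\ge2$ and $\beta\in\{1,2,4\}$. For every non-trivial sector $\pi$ and every $F$ in this sector and in the domain of the form,
\begin{equation}\label{e:adj}
\int|\nabla F|^2d\p\ \ge\ \lambda_\ad\int|F|^2d\p+\big(c(\pi)-\beta n\big)\int\frac{|F|^2}{(x_n-x_1)^2}\,d\p .
\end{equation}
In particular $\lambda_\pi\ge\lambda_\ad$. The inequality is strict if $\pi\neq\ad$ and $\lambda_\pi$ is an eigenvalue in the sector $\pi$.
\end{theorem}

The proof rests on a way of dominating a function on $G/T$ by an increasing sequence. Define the seminorms $d_{ij}(f)=\langle\Delta_{ij}f,f\rangle^{1/2}$. For $f\in\mathcal S_\pi$ and $\phi\in\R^n_0$, write
\[
f\preceq\phi\quad\text{if}\quad d_{ij}(f)\le\phi_j-\phi_i\quad\text{for all }i<j .
\]
Let $p_I\phi$ be the vector obtained by replacing the coordinates of $\phi$ in $I$ with their average.

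\begin{proposition}\label{p:cone}
If $I$ is an interval of $\{1,\dots,n\}$ and $f\preceq\phi$, then $P_If\preceq p_I\phi$.
\end{proposition}

\begin{proof}
Put $u=P_If$. If $i,j\in I$, then $d_{ij}(u)=0$. If $i,j\notin I$, then $P_I$ commutes with $\Delta_{ij}$, so $d_{ij}(u)\le d_{ij}(f)$.

Now fix $i\notin I$. The group $G_I$ contains the permutations of $I$ and fixes $u$. Hence $d_{il}(u)$ has the same value $d$ for all $l\in I$. The $X^q_{il}$, $l\in I$, form an orthonormal basis of a subspace stable under conjugation by $G_I$. Therefore $\sum_{l\in I}\Delta_{il}$ commutes with $P_I$, and by Cauchy's inequality
\[
|I|\,d^2=\sum_{l\in I}\langle\Delta_{il}u,u\rangle=\sum_{l\in I}\langle\Delta_{il}u,f\rangle\le d\sum_{l\in I}d_{il}(f).
\]
So, for $j\in I$,
\[
d_{ij}(u)\le\frac1{|I|}\sum_{l\in I}|\phi_l-\phi_i|=\big|(p_I\phi)_j-(p_I\phi)_i\big| .
\]
The equality holds because $\phi$ is non-decreasing and $I$ lies entirely on one side of $i$. As $p_I\phi$ is non-decreasing too, the claim follows.
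\end{proof}

\begin{proof}[Proof of Theorem \ref{t:adj}]
We first write the rates as a mixture of intervals. With $x_0=-\infty$ and $x_{n+1}=+\infty$, set for $I=\{u,\dots,v\}$, $u<v$,
\[
\alpha_I(x)=\int_{x_{u-1}}^{x_u}\int_{x_v}^{x_{v+1}}\frac{6\,dt\,ds}{(t-s)^4}>0 .
\]
For $i<j$, the sum of $\alpha_I$ over the intervals containing $i$ and $j$ is the integral over $\{s<x_i,\ t>x_j\}$, which equals $(x_j-x_i)^{-2}$. Consequently
\[
A(x)=\sum_I\alpha_I(x)\,C_I,\qquad A_0(x)=\sum_I\beta|I|\,\alpha_I(x)\,(1-p_I).
\]
Since $\alpha_{\{1,\dots,n\}}=(x_n-x_1)^{-2}$, Proposition~\ref{p:cas} gives on $\mathcal S_\pi$
\begin{equation}\label{e:AB}
A(x)\ge B(x)+\frac{c(\pi)-\beta n}{(x_n-x_1)^2},\qquad B(x):=\sum_I\beta|I|\,\alpha_I(x)\,(1-P_I).
\end{equation}
It remains to prove that $L+B\ge\lambda_\ad$ on $L^2(\nu;\mathcal S_\pi)$.

The pairs $(f,\phi)$ with $f\preceq\phi$ form a closed convex cone $\mathcal K\subset\mathcal S_\pi\times\R^n_0$. Up to the same scalar factor, $e^{-tB(x)}$ and $e^{-tA_0(x)}$ are the same power series, with non-negative coefficients, in the $P_I$ and in the $p_I$. By Proposition~\ref{p:cone}, the pair $(e^{-tB(x)},e^{-tA_0(x)})$ preserves $\mathcal K$ for every $x$.

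The pair $(e^{-tL},e^{-tL})$ also preserves the set of $\mathcal K$-valued square integrable functions. Indeed, $\mathcal K$ is a countable intersection of half-spaces, and $e^{-tL}$ preserves positivity.

Kato's product formula \cite{Kato} states that $(e^{-tL/N}e^{-tB/N})^N$ converges strongly to the semigroup of the form sum, for any two non-negative self-adjoint operators whose form domains have a dense intersection. Applying it to $L+B$ and to $L+A_0$, we obtain
\begin{equation}\label{e:dom}
f\preceq\phi\quad\nu\text{-a.e.}\quad\Longrightarrow\quad e^{-t(L+B)}f\preceq e^{-t(L+A_0)}\phi\quad\nu\text{-a.e.}
\end{equation}

Two observations turn this into a norm estimate. First, as $\pi$ is non-trivial, $f\preceq\phi$ implies
\[
\beta n\|f\|^2\le c(\pi)\|f\|^2=\sum_{i<j}d_{ij}(f)^2\le n|\phi|^2,
\]
so that $\|f\|\le|\phi|$. Second, every $f\in\mathcal S_\pi$ satisfies $f\preceq\|f\|\zeta$, where $\zeta_i=\sqrt{c(\pi)}\,(i-\frac{n+1}2)$. Given $f\in L^2(\nu;\mathcal S_\pi)$, use \eqref{e:dom} with $\phi(x)=\|f(x)\|\zeta$ to get
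\[
\big\|e^{-t(L+B)}f\big\|_{L^2(\nu)}\le|\zeta|\,e^{-t\lambda_\ad}\,\|f\|_{L^2(\nu)}\qquad\text{for all }t>0 .
\]
Letting $t\to\infty$, the spectral theorem gives $L+B\ge\lambda_\ad$. Together with \eqref{e:AB} this is \eqref{e:adj}. Strictness follows by applying \eqref{e:adj} to an eigenfunction.
\end{proof}

\begin{corollary}\label{c:gap}
\begin{enumerate}
\item For every invariant ensemble, $\lambda_1(\p)=\min\{\lambda_\inv,\lambda_\ad\}$.
\item Let $\mathcal V$ be continuous and invariant on $\mathcal H_n$, tending to $+\infty$. The lowest energy of $-\Delta+\mathcal V$ in the adjoint sector is strictly smaller than its lowest energy in any other non-trivial sector.
\end{enumerate}
\end{corollary}

\begin{proof}
The sectors are orthogonal for the form and for the norm. In the second case the spectrum is discrete.
\end{proof}

\begin{remark}
Since $\Omega$ is arbitrary, the theorem covers the Wishart and Jacobi ensembles with the Euclidean gradient, as well as the Neumann Laplacian of any bounded invariant domain.
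\end{remark}

\section{The Operator of the Second Free Poincar\'e Inequality}

From here on, $\beta=2$.

\begin{definition}\label{d:reg}
A probability measure $\mu=\varrho(y)dy$ with compact support $S$ is \emph{regular} if $\varrho^2$ is Lipschitz on $\R$ and $\int(y-z)^{-2}\mu(dz)=\infty$ for every $y\in S$.
\end{definition}

Fix such a measure. Let $\mathcal E(\phi)=\iint|D\phi|^2d\mu\,d\mu$, on all $\phi\in L^2(\mu)$ for which it is finite. This is a Dirichlet form, closed by Fatou's lemma, and its operator is the precise meaning of $\M$ in \eqref{e:M}.

We also need a truncated version. For $\eta>0$ put
\[
w_\eta(y,z)=\frac1{(y-z)^2+\eta^2},\qquad r_\eta(y)=\int w_\eta(y,z)\,\mu(dz).
\]
The form $\iint w_\eta|\phi(y)-\phi(z)|^2d\mu\,d\mu$ increases to $\mathcal E$ as $\eta\downarrow0$. Its operator is $\M_\eta=2(r_\eta-K_\eta)$, where $K_\eta$ is the compact operator with kernel $w_\eta$. By regularity and Dini's theorem,
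\begin{equation}\label{e:dini}
\min_Sr_\eta\longrightarrow\infty\qquad\text{as }\eta\to0 .
\end{equation}

\begin{proposition}\label{p:M}
The operator $\M$ has compact resolvent, and $C_c^\infty(\R)$ is a core for $\mathcal E$. Its eigenvalues satisfy $0=m_0<m_1\le m_2\le\cdots$, with $m_1=\Poin(\mu)$.
\end{proposition}

\begin{proof}
From $\M\ge\M_\eta$ and the min-max principle, the essential spectrum of $\M$ lies above $2\min_Sr_\eta$. It is empty by \eqref{e:dini}. The kernel of $\M$ consists of the constants, so only the core property remains.

By truncation it is enough to approximate a bounded $\phi$. Let $\chi_\epsilon=\min\{1,(\varrho^2/\epsilon-1)_+\}$, which is $C/\epsilon$-Lipschitz, and let $O_\epsilon=\{0<\varrho^2<2\epsilon\}$. Only pairs with a point in $O_\epsilon$ contribute to $\mathcal E(\chi_\epsilon)$. For $y\in O_\epsilon$ we have $\varrho(y)\varrho(y+h)\le C\sqrt\epsilon\,(\sqrt\epsilon+\sqrt{|h|})$. Hence
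\[
\mathcal E(\chi_\epsilon)\le C|O_\epsilon|\int_\R\sqrt\epsilon\,\big(\sqrt\epsilon+\sqrt{|h|}\big)\min\{\epsilon^{-2},h^{-2}\}\,dh\le C'|O_\epsilon|\longrightarrow0 .
\]
By dominated convergence it follows that
\[
\mathcal E\big((1-\chi_\epsilon)\phi\big)\le2\|\phi\|_\infty^2\mathcal E(\chi_\epsilon)+2\iint(1-\chi_\epsilon(y))^2|D\phi|^2d\mu\,d\mu\longrightarrow0 .
\]
Finally, $\chi_\epsilon\phi$ has compact support in $\{\varrho>0\}$, so it belongs to $H^{1/2}(\R)$. Its mollifications converge in $H^{1/2}$, and hence for $\mathcal E$, because $\varrho$ is bounded.
\end{proof}

For $x_1<\dots<x_n$, let $\mu_x=\frac1n\sum\delta_{x_i}$ and
\[
\delta(x)=W_1(\mu_x,\mu)+\max_i\mathrm{dist}(x_i,S),
\]
where $W_1$ is the Wasserstein distance. Cut $\R$ into consecutive intervals $Q_1,\dots,Q_n$ of $\mu$-mass $1/n$. We identify $\C^n$ with a subspace of $L^2(\mu)$ by $e_i\mapsto\sqrt n\,1_{Q_i}$. Note that this identification does not depend on $x$.

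The non-decreasing transport map from $\mu$ to $\mu_x$ is $\theta_x=\sum x_i1_{Q_i}$, and $\int|\theta_x(y)-y|\,d\mu\le\delta(x)$. Define $\M_{\eta,x}=2(r_{\eta,x}-K_{\eta,x})\ge0$ in the same way as $\M_\eta$, with the kernel $w_\eta(\theta_x(y),\theta_x(z))$. It preserves $\C^n$, where $K_{\eta,x}$ is the matrix $\frac1nw_\eta(x_i,x_j)$. Below, $s\wedge t=\min\{s,t\}$.

\begin{proposition}\label{p:stab}
Given $R,\epsilon>0$, there are $\eta,\delta_0>0$ such that, for all $n$ and all $x$ with $\delta(x)\le\delta_0$,
\[
\M_{\eta,x}\ge\M\wedge R-\epsilon\quad\text{on }L^2(\mu),\qquad\text{and}\qquad r_{\eta,x}\ge R .
\]
\end{proposition}

\begin{proof}
For fixed $\eta$, the kernel $w_\eta$ is bounded and Lipschitz. So as $\delta(x)\to0$, we have $K_{\eta,x}\to K_\eta$ in Hilbert-Schmidt norm, $r_{\eta,x}\to r_\eta$ boundedly in measure, and $r_{\eta,x}\ge\min_Sr_\eta-o(1)$.

Suppose that the first inequality fails for $\eta=\delta_0=1/p$, for every integer $p$. We get configurations $x^p$ with $\delta(x^p)\le1/p$ and unit vectors $u_p$ such that
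\[
t_p:=\langle\M_{1/p,x^p}u_p,u_p\rangle<\langle(\M\wedge R)u_p,u_p\rangle-\epsilon .
\]
Along a subsequence $u_p\to u$ weakly. Fix $\eta$, use monotonicity in $\eta$, and expand around $u$. The convergences above give
\[
R\ge\liminf t_p\ge\langle\M_\eta u,u\rangle+2\min_Sr_\eta\,\big(1-\|u\|^2\big).
\]
Let $\eta\to0$. By \eqref{e:dini}, $\|u\|=1$, so the convergence is strong, and $\liminf t_p\ge\mathcal E(u)$. On the other hand $\limsup t_p\le\langle(\M\wedge R)u,u\rangle-\epsilon\le\mathcal E(u)-\epsilon$, a contradiction.

The first inequality persists when $\eta$ and $\delta_0$ are decreased. Decreasing $\eta$ and then $\delta_0$ gives the second one.
\end{proof}

\section{The Spectrum of Large Matrices}

Let $\p_n$ be a sequence of invariant ensembles of $n\times n$ Hermitian matrices, with associated $\nu_n$, $L_n$ and $\mathcal L_n$. Energies are measured with $\frac1n\mathcal L_n$.

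\begin{definition}\label{d:loc}
The sequence $\p_n$ is \emph{localized at} $\mu$ if, for all $R,\delta_0>0$,
\[
\sup\Big\{\int_{\{\delta(x)>\delta_0\}}g^2d\nu_n\ :\ \int g^2d\nu_n=1,\ \ \frac1n\int|\nabla g|^2d\nu_n\le R\Big\}\xrightarrow[n\to\infty]{}0 .
\]
\end{definition}

This is a condition on the invariant sector alone. It extends to vector valued functions $f$ by taking $g=|f|$.

The non-trivial sectors of $U(n)$ have highest weights $(\sigma_1,\sigma_2,\dots,0,\dots,0,\dots,-\tau_2,-\tau_1)$, where $\sigma$ and $\tau$ are partitions of the same integer $k\ge1$. We call $k$ the \emph{level}; the adjoint has level $1$. If $V_{\sigma,\tau}$ is the representation, then $\mathcal L_n$ on the corresponding sector consists of $\dim V_{\sigma,\tau}$ copies of $L_n+A$ on $L^2(\nu_n;V_{\sigma,\tau}^T)$, where $V^T_{\sigma,\tau}$ is the zero weight space. Let $\lambda_{n,j}(\sigma,\tau)$, $j\ge1$, be the min-max values of $\frac1n(L_n+A)$ on this space. In Sections 6 and 7 they are eigenvalues.

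On the free side, let $L^2_0(\mu)$ be the functions of mean zero. Let $\M^{(k)}$ be the sum of $k$ copies of $\M$, one acting on each factor of $L^2(\mu)^{\otimes k}$. With $S^\sigma$ the irreducible representations of the symmetric group $S_k$, we define
\[
\M_{\sigma,\tau}=\M^{(k)}\ \text{ acting on }\ \mathrm{Hom}_{S_k}\big(S^\sigma\otimes S^\tau,\ L^2_0(\mu)^{\otimes k}\big).
\]
Its eigenvalues are sums $m_{j_1}+\dots+m_{j_k}$ with all $j_s\ge1$. Let $\tilde\lambda_{n,j}(\sigma,\tau)$ be the min-max values of the decoupled operator $\frac1nL_n\otimes1+1\otimes\M_{\sigma,\tau}$.

\begin{theorem}[Large $n$ spectrum]\label{t:spec}
Assume that $\mu$ is regular and that $\p_n$ is localized at $\mu$. Fix $R>0$.
\begin{enumerate}
\item There is $k_0$ such that, for $n$ large, $\frac1n\mathcal L_n$ has no spectrum in $[0,R]$ in any sector of level $k>k_0$.
\item For any two partitions $\sigma,\tau$ of $k\ge1$,
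\begin{equation}\label{e:spec}
\sup_{j\ge1}\big|\lambda_{n,j}(\sigma,\tau)\wedge R-\tilde\lambda_{n,j}(\sigma,\tau)\wedge R\big|\xrightarrow[n\to\infty]{}0 .
\end{equation}
\item In particular, $\lambda_{n,1}(\sigma,\tau)$ converges to the lowest eigenvalue of $\M_{\sigma,\tau}$. This limit is at least $k\,\Poin(\mu)$, with equality if $\sigma=\tau$. For $k=1$ we get $\frac1n\lambda_\ad\to\Poin(\mu)$.
\end{enumerate}
\end{theorem}

We prove \eqref{e:spec} in a tensor model. Fix $k$ and let $n\ge2k$. The space $\mathcal T_k=(\C^n)^{\otimes k}\otimes(\overline{\C^n})^{\otimes k}$ has slots $1,\dots,k$ and $\bar1,\dots,\bar k$, and a basis $e_{\mathbf i}\otimes\bar e_{\mathbf j}$ indexed by $k$-tuples. Its zero weight space $Z$ is spanned by the basis vectors for which $\mathbf j$ is a rearrangement of $\mathbf i$.

A tensor is traceless if every contraction of a slot $s$ with a slot $\bar t$ annihilates it. Under $U(n)\times S_k\times S_k$, the traceless tensors decompose as $\bigoplus_{\sigma,\tau}V_{\sigma,\tau}\otimes S^\sigma\otimes S^\tau$ (cf. \cite{Koike}). Choose a self-adjoint idempotent $\mathsf e\in\C[S_k\times S_k]$ which has rank one on $S^\sigma\otimes S^\tau$ and vanishes on the other irreducible representations. If $Z^0$ is the traceless part of $Z$, then $V^T_{\sigma,\tau}\cong\mathsf eZ^0$.

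The generators act by $E_{ij}=\sum_se_{ij}^{(s)}-\sum_te_{ji}^{(\bar t)}$, and $\Delta_{ij}=E_{ij}E_{ji}+E_{ji}E_{ij}$. Let $\kappa_{ij}$ be symmetric with $0\le\kappa_{ij}\le C/n$, and put $r_i=\sum_j\kappa_{ij}$. Expanding the product gives, on $\mathcal T_k$,
\begin{equation}\label{e:expand}
\sum_{i,j}\kappa_{ij}E_{ij}E_{ji}=\sum_{s=1}^k(r_{i_s}+r_{j_s})-2\sum_{s,t}W_{st}+O(1/n),\qquad W_{st}=\sum_{i,j}\kappa_{ij}\,e_{ij}^{(s)}e_{ij}^{(\bar t)} .
\end{equation}
The first sum is a diagonal operator. The error consists of the $2k(k-1)$ terms which exchange two slots of the same kind, each of norm at most $C/n$.

The limiting space is $\mathcal F=\bigoplus_{\omega\in S_k}L^2(\mu)^{\otimes k}$. In the summand $\omega$, the $s$-th variable is attached to the pair of slots $(s,\overline{\omega(s)})$. The group $S_k\times S_k$ acts by relabeling the slots, and commutes with $\M^{(k)}$. Let $\mathcal F^0$ be the same sum with $L_0^2(\mu)$ in place of $L^2(\mu)$, and let $\Pi$ be the projection onto it. The representation $\mathcal F^0$ is induced from the diagonal subgroup. By Frobenius reciprocity, $\M^{(k)}$ on $\mathsf e\mathcal F^0$ is $\M_{\sigma,\tau}$.

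Define $\iota:Z\to\mathcal F$ as follows. If the entries of $\mathbf i$ are distinct, there is a unique $\omega$ with $j_{\omega(s)}=i_s$, and $\iota$ sends $e_{\mathbf i}\otimes\bar e_{\mathbf j}$ to $n^{k/2}1_{Q_{i_1}\times\dots\times Q_{i_k}}$ in the summand $\omega$. The other basis vectors are sent to $0$. This is a partial isometry which commutes with $S_k\times S_k$ and does not depend on $x$.

\begin{proposition}\label{p:low}
Given $R,\epsilon>0$, there is $\delta_0>0$ such that for $n$ large, $\delta(x)\le\delta_0$ and $v\in Z^0$,
\[
\frac1n\langle A(x)v,v\rangle\ge(R-\epsilon)|v|^2-\big\langle(R-\M^{(k)})_+\Pi\iota v,\Pi\iota v\big\rangle .
\]
\end{proposition}

\begin{proof}
Take $\eta$ and $\delta_0$ from Proposition~\ref{p:stab}, applied with $\epsilon/2k$, and let $\kappa_{ij}=\frac1nw_\eta(x_i,x_j)$. Since $E_{ii}=0$ on $Z$, the operator $\frac1nA(x)$ dominates the left side of \eqref{e:expand} there.

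The operator $W_{st}$ moves a common value $j$ of the slots $s$ and $\bar t$ to a value $i$, with amplitude $\kappa_{ij}$. Call the move \emph{simple} if $j$ occurs once in $\mathbf i$ before the move and $i$ occurs once after it. Consider the moves after which $i$ is repeated. There are $O(1)$ of them out of each basis vector and $O(n)$ into each one, and their amplitudes are $O(1/n)$. By Schur's test they contribute $O(n^{-1/2})$ in norm. The other non-simple moves are reversals of such moves and obey the same bound. So, up to $O(n^{-1/2})$, we may replace \eqref{e:expand} by the operator $A'$ in which only simple moves are kept.

Simple moves do not change the slots which carry repeated values, nor these values, nor the matching of the remaining slots. These data split $Z$ into subspaces invariant under $A'$. Take one with $k'$ matched pairs remaining. On it, $A'$ is the sum of two terms. One is the constant $2\sum r_{i_s}$, summed over the $k-k'$ slots $s$ with repeated values. The other is a compression of the non-negative operator $\M_{\eta,x}^{(k')}$ on $(\C^n)^{\otimes k'}$, the sum of $k'$ copies of $\M_{\eta,x}$.

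If $k'<k$, this gives $A'\ge R$. On the sum of the subspaces with $k'=k$, the form of $A'$ is $\langle\M^{(k)}_{\eta,x}\iota v,\iota v\rangle$, and Proposition~\ref{p:stab} gives $\M^{(k)}_{\eta,x}\ge\M^{(k)}\wedge R-\epsilon/2$. Altogether
\[
\langle A'v,v\rangle\ge(R-\epsilon/2)|v|^2-\big\langle(R-\M^{(k)})_+\iota v,\iota v\big\rangle .
\]

It remains to insert $\Pi$. Integrating $\iota v$ in its $s$-th variable, in the summand $\omega$, gives $n^{-1/2}$ times the contraction of $v$ in $(s,\overline{\omega(s)})$, with the at most $k-1$ terms having a repeated index left out. The full contraction vanishes. Hence $\|(1-\Pi)\iota v\|=O(n^{-1/2})|v|$, and the claim follows.
\end{proof}

For the converse bound, let $\mathcal D=\{\phi-\int\phi\,d\mu:\phi\in C_c^\infty(\R)\}$. By Proposition~\ref{p:M}, the space $\mathsf e\big(\bigoplus_\omega\mathcal D^{\otimes k}\big)$, with algebraic tensor products, is a form core for $\M_{\sigma,\tau}$.

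\begin{proposition}\label{p:up}
Let $\mathcal U$ be a finite dimensional subspace of this core. There are linear contractions $J_x:\mathcal U\to\mathsf eZ^0$, Lipschitz in $x$, such that for a constant $C$ independent of $n$ and $x$,
\[
\sum_l\|\partial_{x_l}J_x\|^2\le C,\qquad\frac1n\langle A(x)J_xu,J_xu\rangle\le C\|u\|^2 .
\]
Moreover, as $n\to\infty$ and $\delta(x)\to0$,
\[
|J_xu|^2=(1+o(1))\|u\|^2,\qquad\frac1n\langle A(x)J_xu,J_xu\rangle\le\langle\M^{(k)}u,u\rangle+o(1)\|u\|^2 .
\]
\end{proposition}

\begin{proof}
Choose smooth representatives $u=(u_\omega)$, linearly in $u\in\mathcal U$ and fixed by $\mathsf e$. Put
\[
J'_xu=n^{-k/2}\sum_\omega\sum_{\mathbf i}u_\omega(x_{i_1},\dots,x_{i_k})\,e_{\mathbf i}\otimes\bar e_{\mathbf j},\qquad\text{where } j_{\omega(s)}=i_s .
\]
Then $J'_xu\in\mathsf eZ$. All coefficients and their derivatives are bounded, and $O(n^{k-1})$ of them involve a given $x_l$. So $\sum_l\|\partial_{x_l}J'_x\|^2\le C$. The terms with distinct indices are orthogonal, whence
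\[
|J_x'u|^2=\sum_\omega\int|u_\omega|^2d\mu_x^{\otimes k}+O(1/n).
\]

On each pair of slots, $E_{ij}$ acts as a commutator, and $[e_{ij},\phi(X)]=(\phi(x_j)-\phi(x_i))e_{ij}$ for $X=\diag(x)$. Therefore the coefficients of $E_{ij}J'_xu/(x_j-x_i)$ are values of the bounded Lipschitz functions $D_su_\omega$, the difference quotients in the $s$-th variable. The terms in which $i$, $j$ and the other $k-1$ indices are distinct are again orthogonal. This gives
\[
\frac1n\langle A(x)J'_xu,J'_xu\rangle=\sum_{\omega,s}\int|D_su_\omega|^2d\mu_x^{\otimes(k+1)}+O(1/n).
\]
Both expressions are uniformly bounded, and they converge to $\|u\|^2$ and $\langle\M^{(k)}u,u\rangle$.

Next we show that $J_x'u$ is nearly traceless. Let $\Pi_{st}$ be $W_{st}$ for $\kappa_{ij}=1/n$. It is an orthogonal projection, with the same kernel as the contraction in $(s,\bar t)$. Take an elementary tensor $u=\phi_1\otimes\dots\otimes\phi_k$ in the summand $\omega$. Then $|\Pi_{st}J'_xu|$ is $O(|\int\phi_s\,d\mu_x|)$ if $t=\omega(s)$, and $O(1/n)$ otherwise. In both cases it tends to $0$.

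By \eqref{e:expand}, the Casimir operator divided by $n$ equals $2k-2\sum\Pi_{st}+O(1/n)$ on $\mathcal T_k$. The orthogonal complement of the traceless tensors is the sum of the ranges of the $\Pi_{st}$, each isomorphic to $\mathcal T_{k-1}$. On it, the same operator is therefore at most $2(k-1)+O(1/n)$. So $\sum\Pi_{st}\ge1-O(1/n)$ on this complement. If $J''_xu$ denotes the traceless part of $J'_xu$, we conclude that $|J'_xu-J''_xu|\to0$.

The projection onto traceless tensors commutes with $U(n)$ and with $\mathsf e$. In particular it commutes with $A(x)$ and does not increase its form. The maps $J_x=J''_x/\max\{1,\|J''_x\|\}$ now have all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:spec}]
\begin{enumerate}
\item For a highest weight $\ell$ of level $k$ we have $\sum_j|\ell_i-\ell_j|\ge n|\ell_i|$ and $\sum_i|\ell_i|=2k$. So \eqref{e:casU} gives $c(\pi)\ge nk$, and hence $\frac1nA(x)\ge k/(x_n-x_1)^2$. For $n$ large, any unit state of energy at most $R+1$ has half of its mass on $\{\delta(x)\le1\}$. This forces $k\le2(R+1)(\mathrm{diam}\,S+2)^2$.

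\item Fix $\epsilon>0$. All the estimates below hold for $n$ large, independently of $j$.

We first bound $\tilde\lambda_{n,j}$ from above. Let $\mathcal Y\subset L^2(\nu_n;\mathsf eZ^0)$ be a $j$-dimensional space on which the energy is at most $E<R-2\epsilon$. For a unit vector $f\in\mathcal Y$, put $\xi=\Pi\iota f\in L^2(\nu_n;\mathsf e\mathcal F^0)$. Since $\Pi\iota$ is a contraction independent of $x$, we have $\|\xi\|\le1$ and $|\nabla_x\xi|\le|\nabla_xf|$. Use Proposition~\ref{p:low} on $\{\delta(x)\le\delta_0\}$, and localization on its complement. This yields
\[
\Big\langle\Big(\frac1nL_n+\M_{\sigma,\tau}\wedge R-R\Big)\xi,\xi\Big\rangle\le E+2\epsilon-R<0 .
\]
Thus $\xi\neq0$, and its Rayleigh quotient for $\frac1nL_n+\M_{\sigma,\tau}\wedge R$ is at most $E+2\epsilon$. Below $R$, this operator has the same min-max values as the decoupled one. As $f\mapsto\xi$ is injective on $\mathcal Y$, we get $\tilde\lambda_{n,j}\le E+2\epsilon$.

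Conversely, let $\mathcal U_0$ be the spectral subspace of $\M_{\sigma,\tau}$ for $[0,R]$. It has finite dimension. So there is an isometry of $\mathcal U_0$ onto a subspace $\mathcal U$ of the core which increases the form by at most $\epsilon$ on unit vectors. If $\tilde\lambda_{n,j}<R$, we therefore find a $j$-dimensional space of functions $\xi\in L^2(\nu_n;\mathcal U)$ with decoupled energy at most $\tilde\lambda_{n,j}+2\epsilon$. For $\|\xi\|=1$ in this space, put $f(x)=J_x\xi(x)$. By Proposition~\ref{p:up} and localization,
\[
\|f\|=1+o(1),\qquad\frac1n\int\langle Af,f\rangle\,d\nu_n\le\langle\M_{\sigma,\tau}\xi,\xi\rangle+o(1).
\]
Also $|\nabla_xf|\le|\nabla_x\xi|+\sqrt C\,|\xi|$, so that $\frac1n\int|\nabla_xf|^2d\nu_n\le\frac1n\int|\nabla_x\xi|^2d\nu_n+O(n^{-1/2})$. Hence $\lambda_{n,j}\le\tilde\lambda_{n,j}+3\epsilon$, and \eqref{e:spec} follows.

\item The bottom of the spectrum of $L_n$ is $0$. If $\sigma=\tau$, then $S^\sigma\otimes S^\tau$ contains the trivial representation. So the $k$-th tensor power of a first eigenfunction of $\M$ gives the eigenvalue $km_1$. \qedhere
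\end{enumerate}
\end{proof}

\section{Matrix Quantum Mechanics}

Let $V:\R\to\R$ be smooth with $V(y)\to+\infty$ as $|y|\to\infty$, and consider $H_n$ from \eqref{e:mqm}. The Fermi level $e_F$ and the measure $\mu$ are defined by
\begin{equation}\label{e:TF}
\mu(dy)=\frac1\pi\sqrt{(e_F-V(y))_+}\,dy,\qquad\mu(\R)=1 .
\end{equation}
We call the Fermi level \emph{nondegenerate} if $V'(y)\ne0$ or $V''(y)<0$ at each $y$ with $V(y)=e_F$. This allows several wells. It also allows the critical case in which $e_F$ is the height of a quadratic maximum of $V$. If $\p_n$ is the ground state ensemble and $E_0$ the ground state energy, then $H_n-E_0$ is conjugate to $\frac1n\mathcal L_n$.

\begin{theorem}\label{t:mqm}
If the Fermi level is nondegenerate, then $\mu$ is regular and $\p_n$ is localized at $\mu$. Thus Theorem~\ref{t:spec} describes the non-singlet spectrum of $H_n-E_0$ below any fixed energy. In particular, the lowest non-singlet excitation energy, which is that of an adjoint state for every $n\ge2$, converges to $\Poin(\mu)$.
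\end{theorem}

\begin{proof}
Nondegeneracy gives $S=\{V\le e_F\}$. Near a zero $y\in S$ of the density, $\varrho(z)\ge c|z-y|$ on at least one side. Since $\varrho^2$ is Lipschitz, $\mu$ is regular.

Multiplication by the Vandermonde determinant identifies the singlets with antisymmetric functions on $\R^n$. It turns $H_n$ into $n\sum_ih_i$, where $h=-n^{-2}\partial_y^2+V$ \cite{BIPZ}. Let $\varepsilon_1<\varepsilon_2<\cdots$ be the eigenvalues of $h$, and let $p$ be the projection onto the first $n$ eigenfunctions. We use three standard semiclassical facts (cf. \cite{DS}, \cite{DL}).
\begin{enumerate}
\item Weyl's law: $\frac1n\#\{l:\varepsilon_l\le e\}\to\frac1\pi\int\sqrt{(e-V)_+}$ for each $e$. Hence $\varepsilon_n\to e_F$.
\item Its local form: $\frac1n\Tr(p\chi)\to\int\chi\,d\mu$ for $\chi\in C_c^\infty(\R)$.
\item Agmon's estimate: eigenfunctions with $\varepsilon_l\le e$ have exponentially small mass at any fixed positive distance from $\{V\le e\}$.
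\end{enumerate}

Let $g$ be as in Definition~\ref{d:loc}, and let $\gamma$ be the one-particle density matrix of the corresponding fermionic state. Then $0\le\gamma\le1$ and $\Tr\gamma=n$. In the eigenbasis of $h$, the energy bound reads
\begin{equation}\label{e:ferm}
\sum_l|\varepsilon_l-\varepsilon_n|\,\big|\gamma_{ll}-1_{l\le n}\big|\le R/n .
\end{equation}
All the limits below are uniform in $g$.

Let $\chi$ be the indicator of $\{\mathrm{dist}(\cdot,S)>\delta_0\}$. Choose $\eta>0$ such that $\{V\le e_F+\eta\}$ lies within $\delta_0/2$ of $S$, and let $p'$ be the spectral projection of $h$ for $(-\infty,e_F+\eta]$. Under $g^2\nu_n$, the expected number of $x_i$ at distance more than $\delta_0$ from $S$ is
\[
\Tr(\gamma\chi)\le2\Tr(p'\chi)+2\Tr\big(\gamma(1-p')\big).
\]
The first term tends to $0$ by Agmon's estimate, since $p'$ has rank $O(n)$. The second one is $O(1/n)$ by \eqref{e:ferm}.

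Next, Weyl's law and \eqref{e:ferm} show that $N:=\Tr(\gamma(1-p))=\Tr((1-\gamma)p)$ is $o(n)$. Splitting into blocks, the trace norm of $\gamma-p$ is at most $2N+2\sqrt{nN}=o(n)$. So, for $\chi\in C_c^\infty(\R)$ and $Y(x)=\int\chi\,d\mu_x-\int\chi\,d\mu$,
\begin{equation}\label{e:mean}
\int Y\,g^2d\nu_n\longrightarrow0 .
\end{equation}
Suppose that $g^2\nu_n$ gave a mass bounded below to $\{Y>2t\}$ along a subsequence, for some $t>0$. Multiply $g$ by a bounded Lipschitz function of $Y$ which vanishes for $Y\le t$ and equals $1$ for $Y\ge2t$, and normalize. The new functions still have bounded energy, and they violate \eqref{e:mean}. Applying this to $\pm\chi$, we see that $\mu_x\to\mu$ weakly in probability under $g^2\nu_n$. With the bound on the outliers, $\delta(x)\to0$ in probability, which is localization. The last assertion follows from Corollary~\ref{c:gap} and Theorem~\ref{t:spec}.
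\end{proof}

\begin{remark}
For $V(y)=y^2/4$, the measure $\mu$ is the standard semicircular law and $m_j=j$, by the computation in \cite[Section 8]{LP}. This matches the integer spectrum of the matrix oscillator. In general the singlet levels may accumulate as $n\to\infty$, which is why \eqref{e:spec} is stated uniformly in $j$.
\end{remark}

\section{Convex Potentials and the Two Free Poincar\'e Constants}

Let $V$ be smooth with $V''\ge2\rho>0$, and let $\p_n\propto e^{-n\Tr V(M)}dM$. The equilibrium measure $\mu=\mu_V$ has support $[a,b]$ and density $\varrho(y)=h(y)\sqrt{(y-a)(b-y)}$, with $h$ smooth and positive. It satisfies $V'(y)=2\,p.v.\!\int\frac{\mu(dz)}{y-z}$ on $(a,b)$ (cf. \cite[Theorem 1]{LP}). In particular $\mu$ is regular.

\begin{theorem}[Sharp Poincar\'e constant]\label{t:convex}
Under these assumptions $\p_n$ is localized at $\mu_V$, and
\[
\frac1n\lambda_\inv\longrightarrow\Poin_1(\mu_V),\qquad\frac1n\lambda_\ad\longrightarrow\Poin(\mu_V).
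\]
Consequently $\frac1n\lambda_1(\p_n)\to\min\{\Poin_1(\mu_V),\Poin(\mu_V)\}$.
\end{theorem}

\begin{proof}
The Hessian of $n\Tr V$ is at least $2\rho n$. So $\mathcal L_n$ has discrete spectrum, and the Bakry-\'Emery criterion gives $\mathrm{Ent}(g^2)\le\frac1{\rho n}\int|\nabla g|^2d\nu_n$ \cite{BGL}. The empirical measure converges to $\mu$ and the extreme eigenvalues converge to $a$ and $b$, in probability \cite{J}, \cite{BG}. That is, $\nu_n(\delta(x)>\delta_0)\to0$. For $\int g^2d\nu_n=1$ and any set $O$, the entropy inequality gives
\[
\int_Og^2d\nu_n\le\frac{\mathrm{Ent}(g^2)+\log2}{\log(1/\nu_n(O))}.
\]
This proves localization, and Theorem~\ref{t:spec} gives the limit of $\lambda_\ad$. By Corollary~\ref{c:gap}, only $\lambda_\inv$ remains. We show that $\frac1n\lambda_\inv$ converges to the lowest eigenvalue $\kappa$ of $\M+V''$ on $L^2(\mu)$, and then that $\kappa=\Poin_1(\mu)$.

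Let $F$ be a smooth invariant function and $\psi=\nabla_xF\in\R^n$, so that $\nabla F=U\diag(\psi)U^*$. Differentiating this identity shows that the Hessian of $F$ has the eigenvalues $\frac{\psi_i-\psi_j}{x_i-x_j}$ in the off-diagonal directions, each twice for $i<j$. Bochner's formula becomes
\begin{equation}\label{e:boch}
\int(\mathcal L_nF)^2d\p_n=\int\Big(|\nabla_x\psi|^2+\langle A_0(x)\psi,\psi\rangle+n\sum_iV''(x_i)\psi_i^2\Big)\,d\nu_n .
\end{equation}
It is valid whenever $F$ is in the domain of $\mathcal L_n$, since $C_c^\infty$ is a core and all terms are non-negative. The left side is at least $\lambda_\inv\int|\psi|^2d\nu_n$, with equality for a first invariant eigenfunction.

Take $F=\Tr\phi(M)$ with $\phi\in C_c^\infty(\R)$. Divided by $n^2$, the right side of \eqref{e:boch} tends to $\mathcal E(\phi')+\int V''\phi'^2d\mu$, while $\frac1n\int|\psi|^2d\nu_n\to\int\phi'^2d\mu$. By Proposition~\ref{p:M}, $\limsup\frac1n\lambda_\inv\le\kappa$.

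Now take a first invariant eigenfunction with $\int|\psi|^2d\nu_n=1$. By \eqref{e:boch} and the bound just obtained, localization applies to $|\psi|$. Because $S$ is an interval, the monotone maps $\theta_x$ converge uniformly to the identity on $S$ as $\delta(x)\to0$. Proposition~\ref{p:stab} then gives, for $\delta(x)$ small,
\[
\frac1n\langle A_0(x)\psi,\psi\rangle+\sum_iV''(x_i)\psi_i^2\ge\big\langle(\M\wedge R+V''-2\epsilon)\psi,\psi\big\rangle .
\]
The bottom of the spectrum of $\M\wedge R+V''$ tends to $\kappa$ as $R\to\infty$. Indeed, a unit vector of bounded energy for this operator has a component of norm $O(R^{-1/2})$ where $\M>R$. Therefore $\liminf\frac1n\lambda_\inv\ge\kappa$.

The identification of $\kappa$ is a duality, in the spirit of the equivalent forms of $(P_1)$ in \cite{LP2}. By scaling, assume $[a,b]=[-1,1]$. For a smooth real function $\psi$, set
\[
\Xi\psi(y)=V'(y)\psi(y)-2\int D\psi(y,z)\,\mu(dz)=2\,p.v.\!\int\frac{\psi(z)}{y-z}\,\mu(dz).
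\]
Differentiating the first expression and using the equation for $V'$, we find $(\Xi\psi)'=(\M+V'')\psi$. Expand $(\psi\varrho)(\cos t)=\sum_{l\ge1}b_l\sin lt$. The second expression and the classical formula for the Hilbert transform of $\sin lt$ give $\Xi\psi(\cos t)=2\pi\sum b_l\cos lt$. Hence, if $\phi(\cos t)=\sum a_l\cos lt$,
\[
\int\phi'\psi\,d\mu=\frac\pi2\sum_ll\,a_lb_l,\qquad Q(\psi):=\langle(\M+V'')\psi,\psi\rangle=\pi^2\sum_ll\,b_l^2 .
\]
Every finitely supported sequence $(b_l)$ occurs, since $h$ is smooth and positive. Thus
\[
\sup_\psi\frac{(\int\phi'\psi\,d\mu)^2}{Q(\psi)}=\frac14\sum_ll\,a_l^2=\mathcal N(\phi),
\]
where the last equality is the formula for $\mathcal N$ obtained in \cite[Section 7]{LP}. Take the supremum over $\int\phi'^2d\mu=1$ and exchange the two suprema. This gives $1/\Poin_1(\mu)=\sup_\psi\int\psi^2d\mu/Q(\psi)=1/\kappa$.
\end{proof}

\begin{remark}
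\begin{enumerate}
\item Either constant can be the smaller one. For $|\epsilon|$ small, let $\varrho(y)=\frac2\pi\big(1+\epsilon(4y^2-1)\big)\sqrt{1-y^2}$. It is the equilibrium density of a potential with $V'(y)=4y+4\epsilon(4y^3-3y)$ near $[-1,1]$, extended so as to be uniformly convex. At $\epsilon=0$, both constants equal $4$ and are simple eigenvalues with eigenfunction $\phi(y)=y$. First order perturbation theory gives $\Poin_1=4+O(\epsilon^2)$ and $\Poin=4-4\epsilon+O(\epsilon^2)$. So for the quartic model with a small positive coupling, the slowest mode belongs to the eigenvectors and is invisible to $(P_1)$.
\item Theorem~\ref{t:spec} concerns bounded energies. It does not give sharp estimates for levels $k$ growing with $n$, which would be needed for the thermal transition discussed in \cite{GK} and \cite{KLMY}.
\end{enumerate}
\end{remark}

\end{document}
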